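\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\spn}{span}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\calclayout

\begin{document}

\title[Pixelwise decoding in linear time]{Pixelwise decoding by homogeneous diffusion in linear time for arbitrary masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65N55, secondary 65F60, 94A08}
\keywords{Multigrid method, maximum norm, rational Krylov subspace, inpainting}

\begin{abstract}
Inpainting-based codecs recover a picture from some of its pixels by solving a discrete heat equation. Consider a picture with $N$ pixels and values in $[-1,1]$, any non-empty set of stored pixels, and any time. We prove that $O(N\log^2(1/\eps))$ arithmetic operations give the solution with error at most $\eps$ in every pixel, and that $O(N\log(1/\eps))$ suffice for the steady state. The same bounds hold on every set of $N$ points of $\ZZ^d$, $d\ge2$, with Dirichlet data, with constants that depend only on $d$. The main step concerns the planar multigrid W-cycle used in inpainting. With a sufficiently large but fixed number of suitably damped Jacobi steps, it is a contraction in the maximum norm, uniformly in the mask, the size of the picture and the shift.
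\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An inpainting-based codec keeps the grey values on a set $K$ of pixels, the \emph{mask}, and leaves the rest of the picture to a diffusion process (cf.~\cite{Carlsson,Mainberger}). With homogeneous diffusion, the decoded picture is
\begin{equation}\label{ode}
 y(t)=e^{tA}b
\end{equation}
for a large time $t$, or the steady state $y(\infty)$. Here $b$ contains the stored values, and $A$ is the five-point Laplacian with the rows of the stored pixels set to zero.

Grimm and Liang \cite{GL} approximate \eqref{ode} in an extended Krylov subspace and solve the systems with $\gamma I-A$ by a multigrid W-cycle. Their aim is a decoder whose work per pixel depends neither on the size of the picture nor on $t$. Their error bound is Euclidean, contains a factor $t$ and assumes exact solves, and the multigrid method is not analysed. The difficulty lies in the mask. Edge detection and dithering produce curves, clusters and isolated pixels, so that the domain has no regularity. A coarse pixel is treated as known as soon as one of its fine pixels is known (cf.~\cite{GL,KCW,MST}), and this changes the geometry and even the connectivity of the boundary from level to level.

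We prove that constant work per pixel can be achieved for every mask, with the error controlled in every single pixel. Throughout, $\|\cdot\|$ is the maximum norm. For a picture with $N$ pixels, $K\neq\emptyset$ and $0<\eps\le1/2$, Theorem~\ref{thm:main} provides an approximation $\widetilde y$ with $\|y(t)-\widetilde y\|\le\eps\|b\|$ in at most
\[
 CN\log^2(1/\eps)\quad\text{for }0<t<\infty,\qquad CN\log(1/\eps)\quad\text{for }t=\infty
\]
arithmetic operations, where $C$ is an absolute constant. With $C=C(d)$, the same holds on an arbitrary set of $N$ points of $\ZZ^d$ with Dirichlet data. For pictures of bounded aspect ratio, the steady state can be computed to fixed precision even with $O(N)$ bit operations (Theorem~\ref{thm:bits}).

The central result is Theorem~\ref{thm:W}. In the plane, the error propagation matrix $E$ of the W-cycle satisfies
\[
 \|E\|\le C/\log\nu\qquad(\nu\ge\nu_0)
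\]
for all masks and all shifts $\gamma\ge0$. The smoother consists of $\nu$ damped Jacobi steps and two further steps with prescribed damping, and a grid with an odd side is coarsened only if both of its sides exceed $\nu$. The order $1/\log\nu$ is sharp. The Krylov part of the decoder needs one change. In the worst pixel, the Galerkin approximation of \cite{GL} with $m$ solves can have an error as large as $c/m$ (Theorem~\ref{thm:galerkin}). Fixed coefficients in the same subspace give $O(\rho^m)$ for every $\rho>\sqrt2-1$ (Theorem~\ref{thm:krylov}).

Multigrid theory mostly works with energy or Euclidean norms (cf.~\cite{Hackbusch}, and \cite{BEPS} for cell-centred grids). This includes the analysis by Kornhuber and Yserentant \cite{KY} of domains that the coarse grids do not resolve, which needs a geometric condition on the domain. In the maximum norm, Reusken treated two-point boundary value problems \cite{Reusken92} and linear elements in the plane \cite{Reusken94}. For the latter, he proved the two-grid bound $C\nu^{-1/2}|\log h|^2$ and showed that one logarithm is necessary. The recent preprint \cite{Lp} obtains a mesh-independent contraction for elements of degree at least two. These results concern refinements of a fixed domain. Ours has no logarithm for the lowest-order stencil and is uniform over all domains.

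Graph Laplacian solvers do handle all masks. They reach the accuracy $\eps$ in the energy norm with $O(N\log(1/\eps))$ operations on planar graphs \cite{KM}, and with a further factor $(\log\log N)^{O(1)}$ on general sparse graphs \cite{JS}. Conversion to the maximum norm replaces $\log(1/\eps)$ by $\log(N/\eps)$. Entrywise relative accuracy, which is a stronger requirement, is available in time $N^{1+o(1)}$ \cite{FGY}, and the matrix exponential in nearly linear time \cite{OSV}. Pan and Reif \cite{PR} obtained linear bit complexity under regularity assumptions on the solution. We know of no earlier bound that is linear in $N$ for uniform accuracy on arbitrary lattice domains.

Section~\ref{sec:disc} fixes the discrete setting. Section~\ref{sec:decoding} reduces the decoding to a few shifted linear systems. Section~\ref{sec:mg} contains the analysis of the W-cycle, and Section~\ref{sec:higher} a modified cycle for $d\ge3$. The operations are counted in Section~\ref{sec:cost}, and Section~\ref{sec:conclusion} states what remains open.

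\section{Discretisation}\label{sec:disc}

Let $d\ge2$ and $\Omega=\prod_{i=1}^d\{1,\dots,n_i\}$. The distance $|x-y|$ of two pixels is their $\ell^1$-distance. We put
\[
 (D_iv)(x)=v(x+e_i)-v(x)\quad(1\le x_i<n_i),\qquad L_i=D_i^\top D_i,\qquad L=\sum_{i=1}^dL_i .
\]
Thus $-L$ is the standard Laplacian with Neumann conditions. Repeated even reflection extends functions on $\Omega$ to $\ZZ^d$ and turns $L$ into the negative lattice Laplacian, which we also denote by $L$. Its symbol is $\widehat L(\xi)=4\sum_i\sin^2(\xi_i/2)$.

Let $K\subset\Omega$ be non-empty and $U=\Omega\setminus K$. We write $\chi$ for the indicator function of $U$ and for the multiplication by it. Then $A=-\chi L$, and $b$ vanishes on $U$. The steady state $y(\infty)$ equals $b$ on $K$ and satisfies $Ly(\infty)=0$ on $U$. A finite set $U\subset\ZZ^d$ with Dirichlet data fits into this setting: place it in the interior of a cube whose side is a power of two, and let $K$ be the rest of the cube. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$.

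On the space $V$ of functions that vanish on $K$, we consider
\[
 B=\chi(\gamma I+L)=\gamma I-A,\qquad\gamma\ge0 .
\]
The discrete maximum principle gives
\begin{equation}\label{mp}
 B^{-1}\ge0,\qquad\gamma\|B^{-1}\|\le1,\qquad \|h\|\le\max_K|h|\quad\text{if }(\gamma I+L)h=0\text{ on }U .
\end{equation}
Inequalities between matrices are meant entrywise. The matrix $J_*=\chi(I-L/(4d))$ on $V$ is the transition matrix of the \emph{lazy walk}, which moves to each neighbour with probability $1/(4d)$ and is killed on $K$. Although $B^{-1}$ is not uniformly bounded, it is bounded on sources close to the mask. Let $K_r$ be the set of pixels at distance at most $r$ from $K$.

\begin{lemma}\label{lem:near}
If $r\ge1$ is an integer and $g$ is supported in $K_r$, then $\|B^{-1}\chi g\|\le r(4d)^{r-1}\|g\|$.
\end{lemma}
\begin{proof}
We have $0\le B^{-1}\le(4d)^{-1}\sum_{k\ge0}J_*^k$. Applied to the indicator function of $K_r\setminus K$, the sum gives the expected time that the lazy walk spends in this set. From any pixel of the set, the walk is killed within $r$ steps with probability at least $(4d)^{-r}$. By the Markov property, the expected time is at most $r(4d)^r$.
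\end{proof}

\section{Decoding in the rational Krylov subspace}\label{sec:decoding}

For $\gamma>0$, the matrix $Z=\gamma(\gamma I-A)^{-1}$ performs one implicit Euler step. It leaves the stored pixels unchanged, and $\|Z\|\le1$. If $\gamma=m/(\sqrt2\,t)$, then $e^{tA}=F_m(Z)$ with
\[
 F_m(z)=\exp\Bigl(-\frac m{\sqrt2}\Bigl(\frac1z-1\Bigr)\Bigr),\qquad F_m(0)=0 .
\]
Andersson \cite{Andersson} proved that the $m$-th root of the error of best uniform approximation to $F_m$ on $[0,1]$ by polynomials of degree $m$ tends to $\sqrt2-1$ (cf.~\cite{EH,GS}). As in \cite{GS}, we start from the interpolant $\widetilde p_m$ of $F_m$ in the $m+1$ Chebyshev points of $[0,1]$. For $m\ge d$, let $p_m(z)=\sum_{k\le m}\alpha_kz^k$ arise from $\widetilde p_m$ by deleting the monomials of degree less than $d$ and then changing the coefficient of $z^d$ so that $p_m(1)=1$.

\begin{lemma}\label{lem:poly}
For $\sqrt2-1<\rho_0<1$, there is $C=C(d,\rho_0)$ such that
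\[
 |F_m(z)-p_m(z)|\le Cm^{2d}\rho_0^m\,z^d\quad(0\le z\le1),\qquad\sum_k|\alpha_k|\le C\,7^m .
\]
\end{lemma}
\begin{proof}
The Lebesgue constant is $O(\log m)$, so $|F_m-\widetilde p_m|\le C\rho_0^m$ on $[0,1]$. On $[0,\frac14]$, we have both $F_m^{1/2}\le e^{-3m/\sqrt8}\le\rho_0^m$ and $F_m^{1/2}\le Cz^d$. Hence $F_m\le C\rho_0^mz^d$ and $|\widetilde p_m|\le C\rho_0^m$ there. By Markov's inequality, the derivatives of $\widetilde p_m$ up to order $d$ are bounded by $Cm^{2d}\rho_0^m$ on $[0,\frac14]$. The deleted coefficients and the change in the coefficient of $z^d$ therefore obey the same bound. This proves the first claim on $[\frac14,1]$, and Taylor's formula proves it on $[0,\frac14]$.

In particular, $|p_m|\le C$ on $[0,1]$. Bernstein's inequality gives $|p_m|\le C(3+\sqrt{10})^m$ on the unit circle, and Cauchy's estimate gives the second claim.
\end{proof}

We pass from the spectrum to the maximum norm by combining a Euclidean estimate with the decay of the kernels, as is usual for spectral multipliers (cf.~\cite{DOS}).

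\begin{theorem}\label{thm:krylov}
For $\sqrt2-1<\rho<1$, there is $C=C(d,\rho)$ such that, for all $\Omega$, $K$, $t>0$ and $m\ge d$, the choice $\gamma=m/(\sqrt2\,t)$ gives
\[
 \|e^{tA}b-p_m(Z)b\|\le C\rho^m\|b\| .
\]
\end{theorem}
\begin{proof}
Both $e^{tA}$ and $p_m(Z)$ fix $y(\infty)$. Moreover, $b-y(\infty)\in V$ has norm at most $\|b\|$. It is therefore enough to bound the norm of $e^{tA}-p_m(Z)$ on $V$.

By reflection, we may work on $\ZZ^d$ with the reflected mask. On the functions that vanish on this mask, $Z$ and $e^{tA}$ have symmetric, non-negative kernels, and the $\ell^2$-spectrum of $Z$ lies in $[0,1]$. Expansion in powers of $\chi(2dI-L)\ge0$ shows that these kernels are dominated by those of $Z_0=\gamma(\gamma I+L)^{-1}$ and $e^{-tL}$. Fix an unknown pixel $x$. We have to bound the $\ell^1$-norm of $\phi=(F_m-p_m)(Z)\delta_x$.

Let $\ell=1+\gamma^{-1/2}$ and $\sqrt2-1<\rho_0<\rho$. By Plancherel's theorem,
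\[
 \|Z^d\delta_x\|_2^2\le\|Z_0^d\delta_x\|_2^2=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\bigl(1+\widehat L(\xi)/\gamma\bigr)^{-2d}\,d\xi\le C\ell^{-d}.
\]
Lemma~\ref{lem:poly} and the spectral theorem give $\|\phi\|_2\le Cm^{2d}\rho_0^m\ell^{-d/2}$. By the Cauchy--Schwarz inequality, the cube $\max_i|y_i-x_i|\le8m\ell$ contributes at most $Cm^{5d/2}\rho_0^m$ to $\|\phi\|_1$.

Each of the $2d$ functions $\psi(y)=\exp(\pm(y_i-x_i)/(2\ell))$ satisfies $-L\psi=\mu\psi$ with
\[
 \mu=2\cosh(1/(2\ell))-2\le\gamma/2 .
\]
Hence $Z_0\psi\le2\psi$ and $e^{-tL}\psi\le e^{\gamma t/2}\psi\le2^m\psi$. At every point outside the cube, one of these functions exceeds $e^{4m}$. So the mass outside the cube of $e^{tA}\delta_x$, and of $Z^k\delta_x$ for $k\le m$, is at most $2d\,2^me^{-4m}$. The contribution to $\|\phi\|_1$ is at most $C(14e^{-4})^m$, and $14e^{-4}<\sqrt2-1$.
\end{proof}

The decoder of \cite{GL} uses instead the Galerkin approximation $\widehat y_m=We^{tW^\top AW}W^\top b$, where the columns of $W$ are an orthonormal basis of $\spn\{b,Ab,Zb,\dots,Z^mb\}$ and $\gamma t$ depends only on $m$. Its coefficients adapt to the bulk of the picture. On a small part with a different mask, it can be as slow as the implicit Euler method.

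\begin{theorem}\label{thm:galerkin}
There is $c>0$ with the following property. For all $m\ge1$ and $\beta>0$, there are a picture, a mask, data $b\neq0$ and a time $t$ such that the Galerkin approximation with $\gamma=\beta/t$ satisfies $\|y(t)-\widehat y_m\|\ge c\,m^{-1}\|b\|$.
\end{theorem}
\begin{proof}
Let $L_U$ be the restriction of $\chi L$ to $V$. By \cite[Theorem~1]{GL}, $\widehat y_m-b$ is the Rayleigh--Ritz approximation to $\varphi(L_U)Ab$ from $\spn\{Z^kAb:0\le k\le m\}$, where $\varphi(\lambda)=(1-e^{-t\lambda})/\lambda$. If this space has dimension $m+1$, the approximation equals $\psi(L_U)Ab$, where $(\gamma+\lambda)^m\psi(\lambda)$ is a polynomial of degree at most $m$ and $\psi$ interpolates $\varphi$ in the $m+1$ Ritz values (cf.~\cite{Guettel}).

Take a picture with a single row. Let $U$ consist of one gap of length $n$ and $k$ gaps of length $2m+2$, each enclosed by stored pixels, and let $b=1$ on $K$. Then $Ab=L_U\chi$, and so
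\[
 \widehat y_m-y(t)=\bigl(e^{-tL_U}-r(L_U)\bigr)\chi,\qquad r(\lambda)=1-\lambda\psi(\lambda).
\]
Let $\lambda_1$ be the smallest eigenvalue on the gap of length $n$. Testing with its non-negative eigenvector gives $\|\widehat y_m-y(t)\|\ge|e^{-t\lambda_1}-r(\lambda_1)|$.

On each of the other gaps, $Ab$ has non-zero components along exactly the $m+1$ symmetric eigenvectors, whose eigenvalues $\theta_0,\dots,\theta_m$ are positive and distinct. As $k\to\infty$, the normalised spectral measure of $Ab$ tends to a measure with exactly these $m+1$ atoms, and the Ritz values tend to the $\theta_j$. In this limit, $(1+\lambda/\gamma)^mr(\lambda)$ is the polynomial of degree at most $m+1$ with the value $1$ at $0$ and the values $(1+t\theta_j/\beta)^me^{-t\theta_j}$ at $\theta_j$. Now take $t=x/\lambda_1$ with $x\in\{1,2\}$ and let $n\to\infty$. The polynomial converges and $\lambda_1\to0$, so that
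\[
 r(\lambda_1)\to r_x=(1+x/\beta)^{-m}.
\]
If $r_1>1/2$, the choice $x=1$ proves the claim. Otherwise $u=1/\beta\ge(\log2)/m$, and
\[
 r_2/r_1^2=\bigl(1+u^2/(1+2u)\bigr)^m\ge1+c/m .
\]
Hence one of $|r_1-e^{-1}|$ and $|r_2-e^{-2}|$ is at least $c'/m$.
\end{proof}

\section{The multigrid method}\label{sec:mg}

\subsection{The cycle}

The coarse grid has the sides $n_i'=\lceil n_i/2\rceil$. Its pixel $X$ is the block of all $x\in\Omega$ with $\lceil x_i/2\rceil=X_i$ for every $i$. The prolongation $P$ copies a coarse value to its block, and the restriction is $R=2^{-d}P^\top$. The coarse mask $K'$ consists of the blocks that meet $K$. With primes for coarse objects, we put
\[
 L_i'=\tfrac14D_i'^\top D_i',\qquad L'=\sum_iL_i',\qquad B'=\chi'(\gamma I+L'),\qquad T=B'^{-1}\chi'RB .
\]
The matrix $4B'$ is of the same type as $B$, with the shift $4\gamma$. For even sides, these are the operators of \cite{GL}. For an odd side, we keep the grids nested, whereas \cite{GL} stretches the coarse pixels.

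The Jacobi step $v\leftarrow v+(f-Bv)/(4k+\gamma)$ for $Bu=f$ multiplies the error by
\[
 J_k=\frac{4k}{4k+\gamma}\,\chi\Bigl(I-\frac{L}{4k}\Bigr).
\]
We write $J=J_d$ and $Q=J_1\cdots J_d$. Note that $0\le J\le J_*$, so $\|J\|\le1$.

\begin{algorithm}[ht]
\caption{W-cycle for $Bu=f$ with starting value $v\in V$}\label{alg:W}
\begin{algorithmic}
\If{the grid is the coarsest one}
\State solve directly
\Else
\State relax $\nu$ times with $J$, then once with each of $J_1,\dots,J_d$
\State apply two W-cycles to $4B'w=4\chi'R(f-Bv)$, starting from $w=0$
\State $v\leftarrow v+Pw$
\State relax $\nu'\ge0$ times with $J$
\EndIf
\end{algorithmic}
\end{algorithm}

If $E'$ is the error propagation matrix on the coarse grid, that of Algorithm~\ref{alg:W} is
\begin{equation}\label{E}
 E=J^{\nu'}\bigl(I-PT+PE'^2T\bigr)QJ^\nu .
\end{equation}
Following Hackbusch \cite{Hackbusch}, we split the analysis into an approximation property and a smoothing property. As the link between the two we use the H\"older seminorm
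\[
 [z]=\max_{x\ne y}\frac{|z(x)-z(y)|}{|x-y|^{1/2}},
\]
taken over all pixels, including the stored ones. Reflection preserves it.

\subsection{Approximation property}

We first leave the mask aside. Let $\bar R$ take the mean over each block, so that $\bar R=R$ for even sides. Put
\[
 q=\prod_{k=1}^d\Bigl(I-\frac L{4k}\Bigr),\qquad
 \kappa=\begin{cases}0&\text{if all $n_i$ are even},\\ \sqrt\gamma+1/\min_in_i&\text{otherwise.}\end{cases}
\]
The symbol of $q$ vanishes to second order at the frequencies in $\{0,\pi\}^d\setminus\{0\}$. In Hemker's terminology \cite{Hemker}, $q$ raises the order of the restriction from one to three.

\begin{lemma}\label{lem:free}
Let $d=2$, or let all $n_i$ be even. For $\gamma>0$, $G=(\gamma I+L')^{-1}$ and every function $z$ on $\Omega$,
\[
 \|PGR(\gamma I+L)qz-z\|\le C([z]+\kappa\|z\|).
\]
\end{lemma}
\begin{proof}
Put $\zeta=\bar Rqz$. After reflection, $\zeta(X)$ is a fixed finite combination of values of $z$ near $2X$, with weights that sum to one. Hence $\|P\zeta-z\|\le C[z]$, $[\zeta]\le C[z]$ and $\|\zeta\|\le C\|z\|$. It remains to estimate $GR(\gamma I+L)qz-\zeta$.

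\emph{Step 1: bounds for $G$.} Let $H_i(\tau)=e^{-\tau L_i'}$. After reflection, this is the convolution in direction $i$ with the heat kernel of $\ZZ$. That kernel is a mixture of centred binomial distributions. It is therefore unimodal, and its maximum is at most $C(1+\tau)^{-1/2}$. The $\ell^1$-norm of its first difference is twice this maximum. With the semigroup property, we obtain
\begin{equation}\label{heat}
\begin{gathered}
 \|H_i(\tau)D_i'^\top\|\le C(1+\tau)^{-1/2},\qquad\|H_i(\tau)L_i'\|\le C(1+\tau)^{-1},\\
 \|H_i(\tau)L_i'\omega\|\le C(1+\tau)^{-3/4}[\omega].
\end{gathered}
\end{equation}
For the last bound, let $\omega_r$ be the mean of $r=\lceil\sqrt{1+\tau}\rceil$ consecutive shifts of the reflected function $\omega$. Then $\|\omega-\omega_r\|\le r^{1/2}[\omega]$, the first differences of $\omega_r$ are at most $r^{-1/2}[\omega]$, and the first two bounds apply on $\ZZ$. Since $G=\int_0^\infty e^{-\gamma\tau}\prod_iH_i(\tau)\,d\tau$, it follows for all $i,k$ that
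\begin{equation}\label{third}
 \|GL_k'D_i'^\top\|\le C\int_0^\infty(1+\tau)^{-3/2}\,d\tau\le C .
\end{equation}

\emph{Step 2: the consistency error.} Let $S_i=L_i/4$, and let $R_i$, $\bar R_i$, $P_i$ be the one-dimensional factors of the tensor products $R$, $\bar R$, $P$. Let $\widehat R_i$ select the differences across block boundaries, that is, those with an even index $x_i$. Then
\[
 D_iP_i=\widehat R_i^\top D_i',\qquad D_i'\bar R_i=2\widehat R_iD_i(I-S_i).
\]
In the second identity, both sides map $v$ to $\frac12a_{2X-1}+a_{2X}+\frac12a_{2X+1}$, where $a=D_iv$ and $a_{n_i}=0$. Consequently,
\begin{equation}\label{oned}
 R_iS_i=\tfrac18D_i'^\top\widehat R_iD_i,\qquad4R_iS_i(I-S_i)=L_i'\bar R_i .
\end{equation}
Let $R^{(i)}$ be $R$ with the factor $R_i$ replaced by $\bar R_i$. By \eqref{oned},
\begin{equation}\label{cons}
 GR(\gamma I+L)qz-\zeta=4\sum_iGRS_i^2qz+\sum_iGL_i'(R^{(i)}-\bar R)qz+\gamma G(R-\bar R)qz .
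\end{equation}
For odd $n_i$, let $\iota_i$ be the indicator function of $X_i=n_i'$. Then
\begin{equation}\label{odd}
 R_i=(1-\tfrac12\iota_i)\bar R_i,\qquad\iota_i=1/n_i'+D_i'^\top\theta_i,\qquad\theta_i(X_i)=X_i/n_i'\in[0,1].
\end{equation}

\emph{Step 3: the first sum in \eqref{cons}.} As a polynomial in the commuting variables $S_1,\dots,S_d$, the product $S_iq$ vanishes on $\{0,1\}^d$. Its multilinear remainder modulo the $S_k(1-S_k)$ is therefore zero. Thus $S_iq=\sum_kS_k(I-S_k)h_{ik}$ with fixed polynomials $h_{ik}$ in $S_1,\dots,S_d$, and \eqref{oned} gives
\[
 4RS_i^2qz=\sum_kL_k'R^{(k)}S_ih_{ik}z .
\]
We have $\|D_ih_{ik}z\|\le C[z]$. If $k\neq i$ or $n_i$ is even, the first identity in \eqref{oned} shows that the $k$-th term has the form $L_k'D_i'^\top\phi$ with $\|\phi\|\le C[z]$. If $k=i$ and $n_i$ is odd, there is the additional term $L_i'(R^{(i)}-R)S_ih_{ii}z=L_i'(\iota_i\omega)$, where $\omega$ does not depend on $X_i$ and $\|\omega\|\le C[z]$. By \eqref{odd}, it equals $L_i'D_i'^\top(\theta_i\omega)$ and has the same form. So \eqref{third} bounds the first sum by $C[z]$. For even sides, the other terms of \eqref{cons} vanish, and the proof is complete.

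\emph{Step 4: odd sides for $d=2$.} By symmetry, it is enough to treat $i=1$ in the second sum. This term vanishes unless $n_2$ is odd. In that case, with $\omega(X)=\zeta(X_1,n_2')$, it equals
\[
 -\tfrac12GL_1'(\iota_2\omega)=-\frac1{2n_2'}GL_1'\omega-\tfrac12GL_1'D_2'^\top(\theta_2\omega).
\]
Since $L_2'\omega=0$, we have $GL_1'\omega=\omega-\gamma G\omega$, so the first part is at most $C\|z\|/n_2$. The function $\theta_2\omega$ is a tensor product, so \eqref{heat} bounds the second part by $C[\omega]\int_0^\infty(1+\tau)^{-5/4}d\tau\le C[z]$. Finally, $|(R-\bar R)qz|\le\|\zeta\|\sum_i\iota_i$, where the sum runs over the odd sides. We have $G\ge0$ and, by \eqref{heat} and \eqref{odd},
\[
 \|\gamma G\iota_i\|\le\frac1{n_i'}+C\gamma\int_0^\infty e^{-\gamma\tau}\tau^{-1/2}\,d\tau\le C\kappa .\qedhere
\]
\end{proof}

A function in $V$ with a small seminorm is small near the mask. For this reason, the enlargement of the mask on the coarse grid does little harm, whatever its shape.

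\begin{lemma}\label{lem:approx}
Let $d=2$, or let all $n_i$ be even. There is $C_1=C_1(d)$ such that, for every mask, every $\gamma\ge0$ and every $z\in V$,
\[
 \|(I-PT)Qz\|\le C_1\Lambda,\qquad\|TQz\|\le\|z\|+C_1\Lambda,\qquad\text{where }\Lambda=[z]+\kappa\|z\| .
\]
\end{lemma}
\begin{proof}
By continuity, we may assume $\gamma>0$. The vector $Qz$ is a multiple of
\[
 v=\prod_{k=1}^d\Bigl(\chi\Bigl(I-\frac L{4k}\Bigr)\Bigr)z
\]
with a factor in $(0,1]$, so it suffices to prove both bounds with $v$ in place of $Qz$. The difference $\eta=v-qz$ is supported in $K_d$. On this set, $v$ and $qz$ depend only on the values of $z$ in $K_{2d}$, where $|z|\le\sqrt{2d}\,[z]$. Hence $\|\eta\|\le C[z]$ and $\|v-z\|\le C[z]$.

Let $w=Tv$ and $w_0=GR(\gamma I+L)qz$. By Lemma~\ref{lem:free}, $\|Pw_0-z\|\le C\Lambda$. Each block in $K'$ contains a zero of $z$, so $|w_0|\le C\Lambda$ on $K'$. Each block in $U'$ lies in $U$, so $\chi'R\chi=\chi'R$. Therefore
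\[
 (\gamma I+L')(w-w_0)=\gamma R\eta+RL\eta\quad\text{on }U',\qquad w-w_0=-w_0\quad\text{on }K' .
\]
By \eqref{mp}, the boundary values and the source $\gamma R\eta$ contribute at most $C\Lambda$ to $\|w-w_0\|$. The source $RL\eta$ is supported within the distance $d+1$ of $K'$, and by Lemma~\ref{lem:near} it contributes at most $C[z]$. Thus $\|Pw-z\|\le C\Lambda$, and both bounds follow.
\end{proof}

\subsection{Smoothing property}

On $V$, we have $J_*=\frac12(I+Y)$ and $\chi L=2d(I-Y)$, where $Y=\chi(I-L/(2d))$ and $\|Y\|\le1$. Reusken's binomial argument \cite{Reusken92} gives
\begin{equation}\label{reusken}
 \|\chi LJ_*^\nu\|\le2d\,2^{-\nu}\sum_{k=0}^{\nu+1}\Bigl|\binom\nu k-\binom\nu{k-1}\Bigr|=4d\,2^{-\nu}\binom\nu{\lfloor\nu/2\rfloor}\le\frac{4d}{\sqrt\nu}.
\end{equation}
This says nothing about the Laplacian on the mask. There it has a sign, and in the plane this is enough.

\begin{lemma}\label{lem:smooth}
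Let $d=2$ and $\nu\ge2$. For every mask, every $\gamma\ge0$ and every $e\in V$, we have $[J^\nu e]\le C\|e\|/\log\nu$.
\end{lemma}
\begin{proof}
We may assume $J=J_*$ and, after splitting $e$ into its positive and negative parts, $0\le e\le1$. Extend $z=J_*^\nu e$ to $\ZZ^2$ by reflection, and let $\sigma=8/\sqrt\nu$. Then $0\le z\le1$. Off the mask, $Lz\le\sigma$ by \eqref{reusken}, and on the mask $Lz\le0$. Hence $u=2-z$ satisfies $1\le u\le2$ and $(\sigma I+L)u\ge0$ on all of $\ZZ^2$.

Let $g=(\sigma I+L)^{-1}\delta_0$. For fixed $x$, the function $u-u(x)g(\cdot-x)/g(0)$ is bounded, vanishes at $x$, and is a supersolution for $\sigma I+L$ elsewhere. It is therefore non-negative, which implies
\[
 z(y)-z(x)=u(x)-u(y)\le2\,\frac{g(0)-g(y-x)}{g(0)} .
\]
With integrals over $[-\pi,\pi]^2$ and the inequality $1-\cos s\le2|s|^{1/2}$, we find
\[
 g(0)-g(y)=\frac1{4\pi^2}\int\frac{1-\cos(y\cdot\xi)}{\sigma+\widehat L(\xi)}\,d\xi\le C|y|^{1/2}\int|\xi|^{-3/2}\,d\xi\le C|y|^{1/2}.
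\]
On the other hand, $g(0)=(2\pi)^{-2}\int(\sigma+\widehat L)^{-1}d\xi\ge c\log(1+1/\sigma)\ge c'\log\nu$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:W}
Let $d=2$. There are absolute constants $C_0$ and $\nu_0$ with the following property. Let $\nu\ge\nu_0$, and suppose that every grid that is coarsened has two even sides or two sides larger than $\nu$. Then, for every non-empty mask, every $\gamma\ge0$ and any number of levels, Algorithm~\ref{alg:W} satisfies
\[
 \|E\|\le\frac{C_0}{\log\nu}\le\frac25 .
\]
\end{theorem}
\begin{proof}
Let $z=J^\nu e$. Since $\|z\|\le(1+\gamma/8)^{-\nu}\|e\|$, we have $\kappa\|z\|\le C\nu^{-1/2}\|e\|$. By Lemma~\ref{lem:smooth}, the quantity $C_1\Lambda$ in Lemma~\ref{lem:approx} is at most $\delta\|e\|$, where $\delta=C_0/(2\log\nu)$ with a suitable $C_0$. Now \eqref{E} gives
\begin{equation}\label{rec}
 \|E\|\le\delta+(1+\delta)\|E'\|^2 .
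\end{equation}
Choose $\nu_0$ such that $\delta\le1/5$. Then $4\delta(1+\delta)<1$, so $\|E'\|\le2\delta$ implies $\|E\|\le2\delta$. On the coarsest grid $E=0$, and the claim follows by induction.
\end{proof}

The factor $Q$ cannot simply be left out, even in the absence of a mask. Take an $n\times n$ picture with even $n$, $K=\emptyset$ and $\gamma=n^{-2}$. The function $e(x)=(-1)^{x_1}\sin(\pi(x_1-\frac12)/n)$ is an eigenvector of $L$ with the eigenvalue $4\cos^2(\pi/(2n))$. Its restriction $Re=\sin(\pi/(2n))\cos(\pi(2X_1-1)/n)$ is an eigenvector of $L'$ with the eigenvalue $\sin^2(\pi/n)$. Hence $\|TJ^\nu e\|\ge c\,2^{-\nu}n$ for large $n$.

The slow decay in $\nu$ is caused by isolated stored pixels, which are typical of dithering.

\begin{theorem}\label{thm:sharp}
Let $d=2$ and $\gamma=0$, and let the mask be the first pixel of a central block of an $n\times n$ picture. For all sufficiently large $\nu$, all $\nu'$ and all even $n\ge n_0(\nu,\nu')$, the method with two levels satisfies $\|E\|\ge c/\log\nu$.
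\end{theorem}
\begin{proof}
We use three facts on planar random walks (cf.~\cite[Chapters~2 and~4]{LL}). The $\nu$-step transition probabilities of the lazy walk are at most $C/\nu$. From a neighbour of $0$, the walk avoids $0$ for $\nu$ steps with probability at least $c/\log\nu$. The potential kernel $a$, normalised by $-La=\delta_0$ and $a(0)=0$, satisfies $a(y)=\frac1{2\pi}\log\|y\|_2+\mathrm{const}+O(|y|^{-2})$.

Let $h$ have finite support. By recurrence, the only bounded function $u$ on $\ZZ^2$ with $u(0)=0$ and $Lu=h$ off the origin is $u(x)=\sum_y(a(x)+a(y)-a(x-y))h(y)$. It tends to $\sum_ya(y)h(y)$ at infinity.

Move the stored pixel to $0$, so that $y$ lies in the block $\lfloor y/2\rfloor$. Let $v=QJ^\nu\chi$ and $r=Bv=QJ^\nu g$, where $g=B\chi$ is the indicator function of the four neighbours of $0$. For large $n$, the functions $1-v$ and $r$ have finite support and do not depend on $n$. The function $w=Tv$ solves $4L'w=P^\top r$ off the origin, and it is bounded uniformly in $n$ by Lemma~\ref{lem:approx}. For any pointwise limit $w$ along a subsequence of $n$, the difference $v-Pw$ therefore tends at infinity to
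\[
 \sum_y\bigl(a(y)-a(\lfloor y/2\rfloor)\bigr)r(y)=\frac{\log2}{2\pi}\sum_yr(y)+O\Bigl(\sum_y\frac{|r(y)|}{1+|y|}\Bigr).
\]
We have $\|r\|\le C/\nu$ and $\|r\|_1\le C$. Splitting the last sum at $|y|=\sqrt\nu$ shows that it is $O(\nu^{-1/2})$. Since $Q\chi-\chi$ is supported in $K_2$, symmetry gives
\[
 \sum_yr(y)=(Q\chi)^\top J^\nu g=g^\top J^\nu\chi+O(1/\nu)\ge c/\log\nu .
\]
The factor $J^{\nu'}$ does not change the limit at infinity. Hence $\liminf_n\|E\chi\|\ge c/\log\nu$.
\end{proof}

\section{Higher dimensions}\label{sec:higher}

For $d\ge3$, Lemma~\ref{lem:smooth} fails, because the walk escapes from a single stored pixel with positive probability. We therefore thicken the mask before coarsening. In this section, $\Omega$ is a cube whose side $n$ is a power of two. For a power of two $M\le n$, we divide $\Omega$ into cubes of side $M$ and call a mask \emph{$M$-thick} if it is a union of such cubes.

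\begin{lemma}\label{lem:thick}
For every $\eta>0$, there is a power of two $M_0=M_0(d,\eta)$ such that $[J^{M_0}e]\le\eta\|e\|$ for all $n\ge M_0$, all $M_0$-thick masks, all $\gamma\ge0$ and all $e\in V$.
\end{lemma}
\begin{proof}
We may assume $J=J_*$. Note that $[z]^2\le2\|z\|\max_i\|D_iz\|$. Suppose that the claim fails for every $M_0=2^k$. After reflection and translation, we obtain functions $z_k$ on $\ZZ^d$ with $\|z_k\|\le1$ and $\max_i|z_k(e_i)-z_k(0)|\ge\eta^2/2$. Each $z_k$ vanishes on a union $K^{(k)}$ of cubes of side $2^k$, and elsewhere $|Lz_k|\le4d\,2^{-k/2}$ by \eqref{reusken}. Along a subsequence, $z_k$ and $K^{(k)}$ converge pointwise. The limit $z$ is bounded and not constant. It vanishes on the limit set $K^{(\infty)}$ and is harmonic off this set.

By Liouville's theorem, $K^{(\infty)}$ contains a point $x$. For large $k$, this point lies in a cube of side $2^k$ inside $K^{(k)}$, so $K^{(\infty)}$ contains an orthant with vertex $x$. For any starting point, the probability that the simple random walk is in this orthant at time $j$ tends to $2^{-d}$. Optional stopping gives $\|z\|\le(1-2^{-d})\|z\|$. Thus $z=0$, a contradiction.
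\end{proof}

From now on, an \emph{operation} is an arithmetic operation on real numbers or an access to an array indexed by pixels.

\begin{theorem}\label{thm:higher}
Let $d\ge3$, and let $\Omega$ be a cube whose side is a power of two. For every non-empty mask and every $\gamma\ge0$, the linear iteration constructed below for $Bu=f$ has contraction number at most $2/5$ in the maximum norm. One step costs at most $C|U|$ operations, with $C=C(d)$.
\end{theorem}
\begin{proof}
Take $M_0$ from Lemma~\ref{lem:thick} with $\eta=1/(5C_1)$. Let $\nu=M_0$, $\nu'=0$ and $M=2^lM_0$, where $l\ge1$ is chosen at the end. We define the iteration by induction on $n$. If $U$ is empty, nothing is done. If $n\le M$, the system is solved directly.

Otherwise, let $\widetilde K$ be the smallest $M$-thick mask that contains $K$, with the corresponding $\widetilde\chi$ and $\widetilde B$. Consider the W-cycle for $\widetilde B$ with $l$ coarsenings, in which each of the $2^l$ calls on level $l$ is one step of the iteration already defined for the side $n/2^l$. All masks in this cycle are $M_0$-thick. By Lemmas~\ref{lem:approx} and~\ref{lem:thick}, inequality \eqref{rec} holds with $\delta=1/5$, and so the cycle has contraction number at most $2/5$.

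On $\ZZ^d$, the lazy walk from $x$ reaches a given point $y$ with probability at least $c(1+|x-y|)^{2-d}$ (cf.~\cite[Chapter~4]{LL}). Every pixel of $\widetilde K$ is within the distance $dM$ of $K$, and only finitely many differences $x-y$ occur. Hence there are $\vartheta=c'M^{2-d}<1$ and $k_0=k_0(d,M)$ such that the walk from any pixel of $\widetilde K$ reaches $K$ within $k_0$ steps with probability at least $\vartheta$. One \emph{round} consists of two parts:
\begin{enumerate}
\item relax $k_0$ times with $J$ on $Bu=f$;
\item apply $k_1$ of the above W-cycles to $\widetilde Bw=\widetilde\chi(f-Bv)$, starting from zero, and add the result to $v$.
\end{enumerate}
Let $e$ be the error before the round and $z=J^{k_0}e$. Then $\|z\|\le\|e\|$, and $|z|\le(1-\vartheta)\|e\|$ on $\widetilde K$. For the exact solution $w$ in (2), the function $z-w$ equals $z$ on $\widetilde K$ and satisfies $(\gamma I+L)(z-w)=0$ elsewhere. By \eqref{mp}, $\|z-w\|\le(1-\vartheta)\|e\|$, and hence $\|w\|\le2\|e\|$. Let $k_1$ be the least integer with $2(2/5)^{k_1}\le\vartheta/2$. Then a round reduces the error by the factor $1-\vartheta/2$. One step of the iteration consists of $k_2=\lceil2/\vartheta\rceil$ rounds, and its contraction number is at most $\exp(-1)<2/5$.

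The number of recursive calls in one step is
\[
 k_1k_22^l\le C\,l\,2^{(d-1)l},
\]
where $C$ does not depend on $l$. Fix $l=l(d)$ so that this is at most $\frac122^{dl}$. Each call has at most $2^{-dl}|U|$ unknowns, because an unknown coarse pixel consists of unknown fine pixels only. All other work, including the construction of the coarse sets of unknowns, takes at most $C'|U|$ operations with $C'=C'(d)$. By induction, a step costs at most $2C'|U|$ operations.
\end{proof}

\section{Cost of the decoding}\label{sec:cost}

The coefficients $\alpha_k$ of $p_m$ depend only on $m$ and $d$, and we regard them as tabulated.

\begin{theorem}\label{thm:main}
Consider one of the following cases:
\begin{enumerate}
\item[(a)] $d=2$, the sides of $\Omega$ are arbitrary, and $N=|\Omega|$;
\item[(b)] $d\ge2$, $\Omega$ is a cube whose side is a power of two, and $N=|U|$. This includes every set of $N$ points of $\ZZ^d$ with Dirichlet data.
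\end{enumerate}
For every non-empty mask, all data $b$, all $0<t\le\infty$ and all $0<\eps\le1/2$, an approximation with $\|y(t)-\widetilde y\|\le\eps\|b\|$ can be computed deterministically with at most $CN\log^2(1/\eps)$ operations. For $t=\infty$, at most $CN\log(1/\eps)$ operations are needed. The constant $C$ depends only on $d$.
\end{theorem}
\begin{proof}
In each case, there is an iteration for $Bu=f$ with contraction number at most $2/5$ and $O(N)$ operations per step. For $d\ge3$, this is Theorem~\ref{thm:higher}. For $d=2$, we use Theorem~\ref{thm:W} with $\nu=\nu_0$ and $\nu'=0$, and coarsen as long as its hypothesis permits and unknowns remain. Level $j$ is visited $2^j$ times. It has at most $4^{1-j}N$ pixels in case (a) and at most $4^{-j}N$ unknowns in case (b). If the coarsest grid has unknowns, one of its sides is at most $\nu_0$, and a band solver needs $O(1)$ operations per unknown. A cycle therefore costs $O(N)$.

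We have $y(\infty)=b+u$, where $Bu=-\chi Lb$ with $\gamma=0$, and $\|u\|\le\|b\|$. Starting from zero, $O(\log(1/\eps))$ steps give the required accuracy.

For finite $t$, let $\gamma=m/(\sqrt2\,t)$. If $y=b$ on $K$, then $Zy=b+u$ with $Bu=\chi(\gamma y-Lb)$ and $\|u\|\le\|y\|$. Put $y_0=b$, and compute $y_k\approx Zy_{k-1}$ for $k=1,\dots,m$ by $4m$ steps of the iteration for this system, starting from zero. With $\eta=(2/5)^{4m}$, we have $\|y_k-Zy_{k-1}\|\le\eta\|y_{k-1}\|$, and hence
\[
 \|y_k-Z^kb\|\le\bigl((1+\eta)^k-1\bigr)\|b\|\le2m\eta\|b\| .
\]
Let $\widetilde y=\sum_k\alpha_ky_k$. It equals $b$ on $K$, so only its values on $U$ have to be formed. Theorem~\ref{thm:krylov} with $\rho=1/2$ and Lemma~\ref{lem:poly} give
\[
 \|y(t)-\widetilde y\|\le C\bigl(2^{-m}+m7^m(2/5)^{4m}\bigr)\|b\|\le C\,2^{-m}\|b\| .
\]
Thus $m=O(\log(1/\eps))$ suffices, and the cost is $O(Nm^2)$.
\end{proof}

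Since the errors are controlled pixel by pixel, the word length on the fine grids need not grow with the picture.

\begin{theorem}\label{thm:bits}
Let $d=2$, and let the picture have $N$ pixels and bounded aspect ratio. There is a Boolean circuit of size $O(Ns^2)$ that takes a non-empty mask and stored values in $[-1,1]$ with $s\ge1$ binary places, and returns $y(\infty)$ with error at most $2^{-s}$ in every pixel. The constant depends only on the bound for the aspect ratio.
\end{theorem}
\begin{proof}
We use the cycle from the preceding proof with $\gamma=0$. Above the coarsest grid, it consists of additions, subtractions, binary shifts and multiplications by mask bits. We perform these exactly, but round the result of every cycle on level $j$ to a multiple of $\eta_j=2^{-s-4-j}$.

We claim that a cycle on level $j$ turns an error of norm $\epsilon$ into one of norm at most $\frac25\epsilon+4\eta_j$. This is clear on the coarsest grid. On any other grid, the exact coarse correction has norm at most $\frac65\epsilon$ and would leave an error of at most $\frac15\epsilon$. By induction, the new error is at most
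\[
 \tfrac15\epsilon+\tfrac4{25}\cdot\tfrac65\epsilon+\tfrac75\cdot4\eta_{j+1}+\eta_j\le\tfrac25\epsilon+4\eta_j .
\]
After $s+1$ cycles, the error is therefore at most $(2/5)^{s+1}+\frac{20}3\eta_0\le2^{-s}$.

From one level to the next, the bound for all numbers grows by a constant factor, and the right-hand side gains at most $3\nu_0+5$ binary places. The numbers on level $j$ thus have $O(s+j)$ digits. The coarsest grid has bounded size, so its solution requires only multiplications and divisions by bounded integers. Hence each operation on level $j$ takes $O(s+j)$ gates, and a cycle takes $O(\sum_j2^{-j}N(s+j))=O(Ns)$ gates. If all pixels of all levels are processed, the wiring does not depend on the mask.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A picture compressed by homogeneous diffusion can be decoded to a prescribed accuracy in every pixel with a number of operations per pixel that is independent of its size, of the mask and of the diffusion time. For even sides, the transfer operators and coarse masks of \cite{GL} can be kept as they are. The changes concern the relaxation and the coefficients in the Krylov subspace.

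The constants have not been optimised, and the value of $\nu_0$ that the proof provides is large. In particular, Theorem~\ref{thm:W} does not cover the four pre- and post-relaxation steps used in the experiments of \cite{GL}. We leave open whether a cycle with so few steps satisfies $\|E^k\|\le C\rho^k$ with some $\rho<1$ for all masks, and whether one factor $\log(1/\eps)$ suffices for finite times.

\end{document}
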